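\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newtheorem{observation}[definition]{Observation}

\newcommand{\name}[1]{\textsc{#1}}
\DeclareMathOperator{\osc}{osc}

\title{Lazy Best and Better Responses\\ in Sequential Games with Continuous Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In lazy improvement, the players of a sequential game revise their strategies one at a time, and only along the new play. We ask how regular the payoffs of an infinite game must be for this dynamics to approach the set of Nash equilibria. The answer separates best responses from better responses.

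With finitely many players and a finitely branching tree, continuity suffices for best responses: every accumulation point of a fair sequence is a Nash equilibrium, and for two players fairness is automatic. The reason is an upcrossing inequality, which holds for each best-responding player against arbitrary lazy opponents and also yields rates.

For fair better responses on the binary tree, a modulus of continuity $(\omega_k)$ gives the same guarantee if and only if $\liminf 2^k\omega_k=0$. With $\omega_k=O(2^{-k})$, a fair sequence in a two-player zero-sum game can stay bounded away from equilibrium. This also happens in discounted games on finite graphs, for every discount factor in $(\frac12,1)$.
\end{abstract}

\section{Introduction}

A change of strategy in a sequential game is \emph{lazy} if it affects only vertices on the resulting play. \name{Kukushkin} \cite{kukushkin} proved that lazy improvement terminates at a Nash equilibrium in every finite game. \name{Le Roux} and \name{Pauly} \cite{lp16} bounded the number of steps, and showed that a player stabilizes even if her opponents are lazy but otherwise erratic. Variants for finite games are studied in \cite{bghl,milchtaich}. For termination in finite games it makes no difference whether a player takes her best lazy improvement or an arbitrary one.

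In an infinite game with continuous payoffs the dynamics need not stop, and one asks instead whether its accumulation points are equilibria. Two known results avoid the difficulty by changing the dynamics. If gains of at most $\varepsilon$ are forbidden, it stops at an $\varepsilon$-equilibrium \cite{lp16}. If the players work with increasing finite precision, a particular subsequence accumulates only at equilibria \cite{lp14}. The unmodified dynamics needs a fairness assumption, which says that large gains are not postponed forever \cite[Example 26]{lp14}. The accumulation points of a fair sequence are known to be equilibria in two cases: when there are only finitely many of them \cite{lp20}, and when the tree is binary and the moves from depth $k$ on affect the payoffs by $O(\eta^{-k})$ for some $\eta>2$ \cite[Proposition 30]{lp16}.

For discounted payoffs, the last condition asks for a discount factor below $\frac12$. It enters the proof by making a series converge. This raises the question whether the number $2$ belongs to the proof or to the dynamics. We show that it belongs to the better-response dynamics, and that it disappears for best responses. All our games have finitely many players, a finitely branching tree and continuous payoffs.

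\begin{itemize}
\item If a player makes lazy best responses while the others make arbitrary lazy changes, her gains tend to zero. On a binary tree, any $m$ of her gains add up to at most the sum of the $m$ largest oscillations of her payoff below her own vertices (Theorem~\ref{thm:upcrossing}, Corollary~\ref{cor:gains}).
\item Hence fair lazy best-response sequences accumulate only at Nash equilibria. For two players no fairness assumption is needed. If moreover the tree is binary and $1<\eta<2$, the regrets of the first $m$ profiles add up to $O(m^{1-\log_2\eta})$, and this worst-case order is optimal (Section~\ref{sec:best}).
\item If all players simultaneously make lazy best responses to the moves they last observed, the plays accumulate only at Nash equilibrium plays (Theorem~\ref{thm:beliefs}).
\item For fair lazy better responses on the binary tree, a modulus of continuity $(\omega_k)$ guarantees that all accumulation points are equilibria if and only if $\liminf 2^k\omega_k=0$. Otherwise it does not even guarantee that one of them is (Theorem~\ref{thm:dichotomy}).
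\item At $\eta=2$, a fixed zero-sum gadget lets two players carry out \emph{any} sequence of lazy changes in an attached zero-sum game with payoffs in $(0,1)$, including harmful changes, by strict improvements alone (Theorem~\ref{thm:universal}, Lemma~\ref{lem:binary}).
\end{itemize}

Section~\ref{sec:background} fixes the notation. Section~\ref{sec:upcrossing} proves the upcrossing inequality, which Sections~\ref{sec:best} and \ref{sec:beliefs} apply to best-response dynamics and to belief updating. Section~\ref{sec:better} gives the positive result for better responses. Section~\ref{sec:digits} builds the gadgets, and Section~\ref{sec:counter} assembles them into counterexamples.

\section{Background and Notation}
\label{sec:background}

\begin{definition}[Sequential games]
A game consists of a finite set $A$ of players, a finitely branching rooted tree without leaves, an owner $d(h)\in A$ for each vertex $h$, and for each $a\in A$ a continuous real function $f_a$ on the plays, i.e.\ on the infinite paths from the root. A profile $s$ selects a child $s(h)$ of every vertex $h$.
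\end{definition}

A leaf can be modelled by a subtree on which the payoffs are constant. Plays and profiles carry the product topologies, which are compact and metrizable. The depth of $h$ is $|h|$. We write $f_a(h,s)$ for the payoff of the play that goes to $h$ and then follows $s$, and we omit $h$ when it is the root.

The \emph{oscillation} $\osc_a(h)$ is the maximum minus the minimum of $f_a$ over the plays through $h$. By compactness, continuity means that $\max_{|h|=k}\osc_a(h)\to0$. A \emph{modulus} is a non-increasing real sequence $\omega$ with limit $0$, and a game \emph{has modulus} $\omega$ if $\osc_a(h)\le\omega_{|h|}$ for all $a$ and $h$. The Lipschitz condition of \cite{lp16} corresponds to $\omega_k=L\eta^{-k}$.

\begin{definition}[Regret]
Let $V_a(h,s)$ be the maximum of $f_a(h,s')$ over the profiles $s'$ that differ from $s$ only at vertices of $a$. The regret of $a$ is $r_a(s):=V_a(s)-f_a(s)$, and $r(s):=\max_a r_a(s)$. The profile $s$ is a Nash equilibrium if $r(s)=0$.
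\end{definition}

If two profiles agree at all depths less than $k$, their values of $f_a$ differ by at most $\max_{|h|=k}\osc_a(h)$, and so do their values of $V_a$. Thus $r$ is continuous.

\begin{definition}[Lazy steps]
A step from $s$ to $s'$ is lazy if every vertex at which they differ lies on the play of $s'$. It is a lazy conversion by $a$ if in addition $a$ owns all these vertices, and its gain is then $f_a(s')-f_a(s)$. A lazy conversion by $a$ is
\begin{itemize}
\item a lazy improvement, or better response, if its gain is positive;
\item a lazy best response if its gain equals $r_a(s)$, which may be zero.
\end{itemize}
A lazy best-response sequence is a sequence of lazy improvements all of which are best responses.
\end{definition}

Lazy best responses always exist, since a player can pick an optimal play and overwrite her choices along it.

\begin{observation}\label{obs:lazy}
Consider a lazy step from $s$ to $s'$ and a vertex $h$.
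\begin{enumerate}
\item If the play of $s'$ avoids $h$, then $s$ and $s'$ agree on the subgame at $h$.
\item If the play of $s'$ visits $h$ and the step is a lazy best response by $a$, then $f_a(h,s')=V_a(h,s')=V_a(h,s)$.
\end{enumerate}
\end{observation}

\begin{proof}
The first claim follows from the definition. In the second, if $f_a(h,s')<V_a(h,s')$ then $a$ could do better still by changing her choices from $h$ on. Also, $V_a$ does not depend on the choices of $a$.
\end{proof}

In a sequence $(s_n)$, \emph{step $n$} leads from $s_n$ to $s_{n+1}$. Fairness \cite[Definition 29]{lp16} can be read collectively or player by player. Our positive results assume only the weaker reading, and our counterexamples satisfy the stronger one.

\begin{definition}[Fairness]
An infinite lazy improvement sequence $(s_n)$ is fair if, for every $\varepsilon>0$ such that $r(s_n)>\varepsilon$ infinitely often, infinitely many steps gain more than $\varepsilon$. It is fair to each player if, for every $a$, the same holds for $r_a$ and the steps of $a$.
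\end{definition}

\begin{observation}\label{obs:fair}
For a fair sequence the following are equivalent: the gains tend to $0$; $r(s_n)\to0$; all accumulation points are Nash equilibria.
\end{observation}

\begin{proof}
The first statement implies the second by fairness. The converse holds because step $n$ gains at most $r(s_n)$. The last two are equivalent by compactness and continuity of $r$.
\end{proof}

\section{An upcrossing inequality for lazy best responses}
\label{sec:upcrossing}

As in \cite{lp16}, we look at one player at a time and assume nothing about the motives of the others.

\begin{definition}[$a$-sequences]
An $a$-sequence is a finite or infinite sequence of lazy steps, some of which are designated as steps of $a$. The steps of $a$ are lazy conversions by $a$, and the other steps change no vertex of $a$. Step $n$ is a switch at $h$ if $s_{n+1}(h)\ne s_n(h)$.
\end{definition}

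Every lazy improvement sequence is an $a$-sequence for each $a$. Lemma~\ref{lem:reserve} below says that, at each vertex of a best-responding player, the best option she is not using never gets better.

\begin{lemma}\label{lem:reserve}
Consider an $a$-sequence in which all steps of $a$ are best responses. Let $h$ be a vertex of $a$ with at least two children, and let
\[W_n:=\max\{V_a(g,s_n)\mid g\text{ is a child of }h,\ g\ne s_n(h)\}.\]
Then $(W_n)$ is non-increasing, and $f_a(h,s_{n+1})=W_n$ whenever step $n$ is a switch at $h$.
\end{lemma}

\begin{proof}
If step $n$ is not a switch at $h$, then $W_{n+1}=W_n$ by Observation~\ref{obs:lazy}.1. Otherwise it is a step of $a$, and the new play visits $h$ and $g:=s_{n+1}(h)$. Observation~\ref{obs:lazy}.2, applied at $g$ and at $h$, gives
\[f_a(h,s_{n+1})=V_a(g,s_n)\le W_n\le V_a(h,s_n)=f_a(h,s_{n+1}).\]
So all these terms are equal, and $W_{n+1}\le V_a(h,s_{n+1})=V_a(h,s_n)=W_n$.
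\end{proof}

Let $\Delta_a(h)$ be the number of children of $h$ minus one if $d(h)=a$, and $0$ otherwise. We borrow the idea of counting upcrossings of an interval from \name{Doob}'s proof of martingale convergence \cite{doob}, although here an upcrossing is a single step.

\begin{theorem}\label{thm:upcrossing}
Consider an $a$-sequence in which all steps of $a$ are best responses, and let $\alpha<\beta$. Let $K$ be the finite set of vertices that lie both on a play with $f_a\le\alpha$ and on a play with $f_a\ge\beta$. Then the number of steps $n$ of $a$ such that $f_a(s_n)\le\alpha$ and $f_a(s_{n+1})\ge\beta$ is at most $\sum_{h\in K}\Delta_a(h)$.
\end{theorem}

\begin{proof}
The set $K$ is closed under ancestors, and it is finite by continuity. We may assume that the sequence is finite. Say that step $n$ \emph{crosses at} $h$ if it is a step of $a$ with $f_a(h,s_n)\le\alpha$ and $f_a(h,s_{n+1})\ge\beta$. Let $U(h)$ count these steps. Then $U$ vanishes outside $K$, so it suffices to prove
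\begin{equation}\label{eq:recursion}
U(h)\le\Delta_a(h)+\sum_{g\text{ child of }h}U(g)
\end{equation}
and to sum over $h\in K$.

Fix $h$; by a switch we mean a switch at $h$. A step that crosses at $h$ and is not a switch also crosses at the chosen child. This proves \eqref{eq:recursion} if no switch crosses at $h$. Otherwise $d(h)=a$, and we let $N$ be the last switch that crosses at $h$. By Lemma~\ref{lem:reserve}, every switch $n\le N$ satisfies
\begin{equation}\label{eq:high}
f_a(h,s_{n+1})=W_n\ge W_N\ge\beta.
\end{equation}

Let $n$ be a switch that crosses at $h$, and let $g:=s_n(h)$ be the child it abandons. Suppose that some switch $n'$ with $n<n'\le N$ returns to $g$, and take the least such $n'$. None of $s_{n+1},\dots,s_{n'}$ chooses $g$, so Observation~\ref{obs:lazy}.1 gives $f_a(g,s_{n'})=f_a(g,s_n)\le\alpha$. By \eqref{eq:high} we have $f_a(g,s_{n'+1})\ge\beta$. Hence step $n'$ crosses at $g$.

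The map $n\mapsto n'$ is injective, because $n$ is the last step before $n'$ that abandoned $s_{n'+1}(h)$. Its values are switches, so none of them was used to account for a step that is not a switch.

The remaining switches that cross at $h$ abandon a child that is not chosen again up to and including $s_{N+1}$. These children are pairwise distinct and differ from $s_{N+1}(h)$. So there are at most $\Delta_a(h)$ such switches, and \eqref{eq:recursion} follows.
\end{proof}

List the positive numbers $\osc_a(h)$, each with multiplicity $\Delta_a(h)$, in non-increasing order as $o_1\ge o_2\ge\cdots$, and pad with zeros if the list is finite. Continuity makes this possible and gives $o_i\to0$. Let $B_a(m):=o_1+\dots+o_m$.

\begin{corollary}\label{cor:gains}
Consider an $a$-sequence in which all steps of $a$ are best responses. For every $\varepsilon>0$ only finitely many steps of $a$ gain more than $\varepsilon$, and any $m$ steps of $a$ gain at most $B_a(m)$ in total.
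\end{corollary}

\begin{proof}
Fix $\theta>0$, apply Theorem~\ref{thm:upcrossing} with $\beta=\alpha+\theta$, and integrate over $\alpha\in\mathbb R$. A step with gain $\gamma$ is counted for a set of $\alpha$ of length $(\gamma-\theta)^+$. A vertex $h$ belongs to $K$ for a set of length $(\osc_a(h)-\theta)^+$. So the gains $\gamma_j$ of $a$ satisfy
\[\sum_j(\gamma_j-\theta)^+\le\sum_i(o_i-\theta)^+<\infty,\]
and only finitely many of them exceed $2\theta$. For $\theta>o_m$ it also follows that any $m$ gains add up to at most $m\theta+\sum_{i\le m}(o_i-\theta)^+$. This tends to $B_a(m)$ as $\theta$ decreases to $o_m$.
\end{proof}

\section{Convergence of lazy best responses}
\label{sec:best}

Convergence below is to the set of equilibria; we do not claim convergence to a single profile.

\begin{theorem}\label{thm:best}
Let $(s_n)$ be a lazy best-response sequence in a game with finitely many players, finite branching and continuous payoffs.
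\begin{enumerate}
\item If it is infinite and fair, all its accumulation points are Nash equilibria.
\item If there are only two players $a$ and $b$, then $\sum_{n=1}^m r(s_n)\le B_a(m)+B_b(m)$ whenever step $m$ exists. If moreover the sequence is infinite, it is fair.
\end{enumerate}
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:gains}, applied to each player, the gains tend to $0$. Observation~\ref{obs:fair} gives the first claim. For the second, let $n\ge1$. The player who made step $n-1$ has no regret at $s_n$. So step $n$ is made by the other player and gains exactly $r(s_n)$. This gives fairness, and Corollary~\ref{cor:gains} gives the bound.
\end{proof}

Fairness cannot be dropped in general. In the four-player sequence of \cite[Example 26]{lp14}, which has a non-equilibrium accumulation point, no player ever has two improving plays, so all steps are best responses. Random scheduling is enough, though. Suppose that at each date a player is drawn uniformly and independently, and makes a lazy best response. By the conditional Borel--Cantelli lemma, almost surely $r(s_n)>\varepsilon$ infinitely often only if infinitely many gains exceed $\varepsilon$. Hence $r(s_n)\to0$ almost surely.

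The number $2$ still shows in the rate.

\begin{corollary}\label{cor:rates}
In a game on the binary tree with modulus $L\eta^{-k}$, where $\eta>1$, we have $B_a(m)\le L\eta\sum_{i\le m}i^{-\log_2\eta}$. This is $O(1)$ for $\eta>2$, $O(\log m)$ for $\eta=2$, and $O(m^{1-\log_2\eta})$ for $\eta<2$.
\end{corollary}

\begin{proof}
There are $2^k-1$ vertices of depth less than $k$, so $o_i\le L\eta^{-\lfloor\log_2 i\rfloor}\le L\eta\, i^{-\log_2\eta}$.
\end{proof}

The next example rescales the linear lower bound of \cite[Observation 19]{lp16}. It shows that the order is optimal for $1<\eta<2$, as a worst case over the games with a given modulus.

\begin{example}
On the binary tree, let $a$ own the vertices of depth less than $k$ and let $b$ own the others. Let $f_a=-f_b$ be $\eta^{-k}$ if the move at depth $k$ is left, and $0$ otherwise. This game has modulus $(\eta^{-j})_j$. Start with left chosen everywhere. Alternately, $b$ turns right at the current vertex of depth $k$, and $a$ moves to an unvisited vertex of depth $k$. Player $a$ makes $m=2^k-1$ best responses, each gaining $\eta^{-k}$. The total is $m(m+1)^{-\log_2\eta}$. Equality holds in Corollary~\ref{cor:gains}, and in Theorem~\ref{thm:upcrossing} for $\alpha=0$ and $\beta=\eta^{-k}$.
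\end{example}

\section{Belief updating in infinite games}
\label{sec:beliefs}

Suppose now that the players observe plays but not strategies. Each player $a$ keeps a profile $s^a$, which records her own choices and her beliefs about the others. The initial profiles are arbitrary and need not agree. Round $n\ge1$ has three parts.
\begin{enumerate}
\item Every player $a$ applies a lazy best response to $s^a$.
\item The game is played, each player following her own choices. Let $p_n$ be the play.
\item Every player $a$ overwrites $s^a$ along $p_n$ with the observed moves. Let $s^a_n$ be the result.
\end{enumerate}
In finite games, procedures of this kind stabilize on an equilibrium play, as shown by \name{Dubey} and \name{Haimanko} \cite{dh} and in \cite[Section 6]{lp16}. Theorem~\ref{thm:beliefs} below is a counterpart for infinite games. It involves no scheduling assumption, whatever the finite number of players.

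\begin{theorem}\label{thm:beliefs}
There are profiles $t_n$ with play $p_n$ such that $r(t_n)\to0$ and $\sum_{n=1}^m r_a(t_n)\le B_a(m)$ for all $a$ and $m$. In particular, every accumulation point of $(p_n)$ is the play of a Nash equilibrium.
\end{theorem}

\begin{proof}
The profile $s^a_n$ has play $p_n$. So the third part of a round is a lazy step, and it changes no vertex of $a$. The successive values of $s^a$ thus form an $a$-sequence, in which $a$ gains $r_a(s^a_n)$ in round $n+1$. By Corollary~\ref{cor:gains} these numbers tend to $0$, and any $m$ of them add up to at most $B_a(m)$.

We combine the beliefs as in \cite{lp16}. Let $t_n$ follow $p_n$, and let it agree with $s^a_n$ on every subgame that branches off $p_n$ at a vertex of $a$. Player $a$ can reach the same plays from $t_n$ as from $s^a_n$, so $r_a(t_n)=r_a(s^a_n)$. For the last claim, pass to a subsequence along which $t_n$ converges as well.
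\end{proof}

\section{Convergence of lazy better responses}
\label{sec:better}

For better responses we can still count the crossings of a single level, provided that the payoff function omits it. The count is that of the avoided outcomes in \cite[Section 5]{lp16}, for the two outcomes ``above'' and ``below''.

\begin{proposition}\label{prop:gaps}
Suppose that the range of $f_a$ has empty interior. In an $a$-sequence in which all steps of $a$ are improvements, for every $\varepsilon>0$ only finitely many steps of $a$ gain more than $\varepsilon$.
\end{proposition}

\begin{proof}
Let $\tau$ lie outside the range. Since the range is compact, $\tau$ is at positive distance from it. So the set $K$ of vertices that lie on plays with payoffs on both sides of $\tau$ is finite. Let $\chi_n(h)$ be $1$ if $f_a(h,s_n)>\tau$, and $0$ otherwise. Fix an initial segment $s_0,\dots,s_N$, and let $X(h)$ be the sum of $\chi_{n+1}(h)-\chi_n(h)$ over the steps $n<N$ of $a$. Then $X$ vanishes outside $K$.

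Fix $h$, let $g$ range over its children, and let $\Phi_n:=\sum_{g\ne s_n(h)}\chi_n(g)$. Then $\chi_n(h)=\sum_g\chi_n(g)-\Phi_n$. By Observation~\ref{obs:lazy}.1, only switches at $h$ change $\Phi$. If $d(h)\ne a$, no step of $a$ is a switch, so $X(h)=\sum_gX(g)$. If $d(h)=a$, every switch is a step of $a$, so $X(h)=\sum_gX(g)+\Phi_0-\Phi_N$. In both cases $X(h)\le\Delta_a(h)+\sum_gX(g)$.

At the root, $X$ is therefore at most $\sum_{h\in K}\Delta_a(h)$, independently of $N$. As $a$ never lowers her payoff, only finitely many of her steps cross $\tau$. Finally, choose finitely many levels outside the range so that every open subinterval of $[\min f_a,\max f_a]$ of length $\varepsilon$ contains one. A step that gains more than $\varepsilon$ crosses one of them.
\end{proof}

\begin{corollary}\label{cor:better}
In a game on the binary tree with a modulus $\omega$ such that $\liminf2^k\omega_k=0$, every accumulation point of a fair lazy improvement sequence is a Nash equilibrium.
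\end{corollary}

\begin{proof}
For each $k$, the range of $f_a$ is covered by $2^k$ intervals of length at most $\omega_k$. So it has measure zero, and Proposition~\ref{prop:gaps} and Observation~\ref{obs:fair} apply.
\end{proof}

\section{Steering the payoff in digit games}
\label{sec:digits}

From now on there are two players, with $f_a=u$ and $f_b=-u$, and ``payoff'' means $u$. We first build a game in which improvements can move the payoff anywhere, any number of times. The players write a number in a redundant numeration system, of the kind used in computer arithmetic \cite{avizienis}.

\begin{definition}[Digit games]
Let $M_n\ge1$ be integers and $c_n>0$ reals such that
\[\sum_{n\ge0}c_nM_n=1\qquad\text{and}\qquad c_n\le c_{n+1}M_{n+1}\quad\text{for all }n.\]
In the digit game $D$, a digit $x_n\in\{0,\dots,M_n\}$ is chosen at depth $n$, by $a$ if $n$ is even and by $b$ if $n$ is odd. The payoff is $u=\sum_nc_nx_n$.
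\end{definition}

A simple instance is $M_n=2$ and $c_n=2^{-n-2}$. Vertices are words of digits. Let $R_n:=\sum_{i\ge n}c_iM_i$, and for $h=x_0\dots x_{n-1}$ define the open interval
\[I_h:=\sum_{i<n}c_ix_i+(0,R_n).\]
The intervals $I_{h0},\dots,I_{hM_n}$ have length $R_{n+1}>c_n$, and each is the previous one shifted by $c_n$. So consecutive ones overlap, and their union is $I_h$. Moreover $R_{n+1}-R_{n+2}\ge c_n$, which gives
\begin{equation}\label{eq:overlap}
I_{hi0}\subseteq I_{h(i-1)}\quad(i>0),\qquad\qquad I_{hiM_{n+1}}\subseteq I_{h(i+1)}\quad(i<M_n).
\end{equation}

In the \emph{default} profile, $a$ always chooses $0$ and $b$ always chooses the largest digit. A profile is \emph{finitary} if it differs from the default at finitely many vertices. In that case $u(h,s)\in I_h$ for all $h$, since the play from $h$ contains both a smallest and a largest digit. The next definition ensures that every choice can later be undone.

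\begin{definition}[Good profiles]\label{def:good}
A profile $s$ of $D$, or of a subgame of $D$, is good if it is finitary and
\begin{itemize}
\item at every vertex $h$ of $b$, we have $u(hi,s)\in I_{h(i-1)}$ for all digits $i$ larger than the chosen one;
\item at every vertex $h$ of $a$, we have $u(hi,s)\in I_{h(i+1)}$ for all digits $i$ smaller than the chosen one.
\end{itemize}
\end{definition}

These conditions are void at a vertex with the default choice, so the default profile is good. By \eqref{eq:overlap}, the condition on $u(hi,s)$ holds whenever $s$ is the default on the subgame at $hi$.

A \emph{move} is an improvement that changes the choice at a single vertex. This vertex lies on the old and the new play, since the payoff changes, so moves are lazy.

\begin{lemma}\label{lem:steer}
Let $s$ be a good profile of the subgame at $h$, and let $J\subseteq I_h$ be a non-empty open interval. Then finitely many moves in this subgame lead from $s$ to a good profile with payoff in $J$.
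\end{lemma}

\begin{proof}
We use induction on the least $e$ such that $s$ has the default choice at all vertices of depth at least $|h|+e$.

Let $e=0$. Each interval is the union of those of the children, and the lengths tend to $0$. So some extension $h'$ of $h$ has $I_{h'}\subseteq J$. Go through the vertices from $h$ to the parent of $h'$ in order, and wherever the choice does not point towards $h'$, let the owner redirect it. At that moment the subgames at all children are in the default state, so their payoffs increase strictly with the digit. The default digit is thus the worst one for the owner, and the change is a move. In the end the payoff lies in $I_{h'}$. The profile is good, because at each changed vertex the subgames at the unchosen children are still in the default state.

Let $e>0$. We assume that $b$ owns $h$; the other case is the mirror image. Choose a digit $q$ with $J\cap I_{hq}\ne\emptyset$. We shift the digit at $h$ towards $q$, one unit at a time. Whenever the current digit is $i$, the subgames at the children from $hi$ to $hq$ are still as in $s$. In particular, the induction hypothesis applies at $hi$, and moves in that subgame are moves in the subgame at $h$.
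\begin{itemize}
\item If $i<q$, let $z:=u(h(i+1),s)$. Since $s$ is good, $z\in I_{hi}$. Bring the subgame at $hi$ to a good profile with payoff in $I_{hi}\cap(z,\infty)$. Changing the digit to $i+1$ is now a move of $b$.
\item If $i>q$, let $z:=u(h(i-1),s)\in I_{h(i-1)}$. The interval $I_{hi}\cap I_{h(i-1)}\cap(z,\infty)$ is non-empty, as it contains the points just below $\sup I_{h(i-1)}$. Bring the subgame at $hi$ to a good profile with payoff in this interval. Changing the digit to $i-1$ is now a move of $b$.
\end{itemize}
The profile is good after either operation: the first adds no condition at $h$, and the second adds only the one that we have just arranged. Once the digit is $q$, bring the subgame at $hq$ to a good profile with payoff in $J\cap I_{hq}$. The conditions at $h$ do not involve the chosen child, so the result is good.
\end{proof}

We refer to an application of Lemma~\ref{lem:steer} as \emph{steering}. Steering may consist of tiny gains only. Lemma~\ref{lem:pump} below stores them up in a second copy of $D$, where they can be collected in a single step.

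The \emph{pump} $P$ is the game whose root belongs to $a$ and has two copies of $D$ as its children. The chosen copy is \emph{active} and the other is \emph{idle}. A profile of $P$ is \emph{good} if it is good on both copies. It is \emph{$\varepsilon$-charged} if, in addition, the active copy has payoff below $\varepsilon$ and the idle copy has payoff above $1-\varepsilon$.

\begin{lemma}\label{lem:pump}
For every $\varepsilon\in(0,\frac12)$, finitely many lazy improvements lead from any good profile of $P$ to an $\varepsilon$-charged one.
\end{lemma}

\begin{proof}
Let $G$ be the active copy and $C$ the idle one. First steer $G$ to a good profile $\sigma_0$ whose payoff is below that of $C$. By Lemma~\ref{lem:steer} there is a sequence of moves $\sigma_0,\dots,\sigma_N$ in $G$ such that $\sigma_N$ is good and $u(\sigma_N)>1-\varepsilon$. We will follow this sequence approximately, and carry $C$ along.

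Choose $k$ such that all $\sigma_i$ have the default choice at all depths at least $k$. For $\ell\ge k$, call a profile $\sigma$ of $G$ a \emph{variant} of $\sigma_i$ if it agrees with $\sigma_i$ at depths less than $\ell$ and is good on every subgame at depth $\ell$. Then $|u(h,\sigma)-u(h,\sigma_i)|\le R_\ell$ whenever $|h|\le\ell$. Fix $\ell$ so large that
\begin{enumerate}
\item[(i)] $2R_\ell<|u(\sigma_{i+1})-u(\sigma_i)|$ for all $i<N$;
\item[(ii)] every variant of $\sigma_N$ is good and has payoff above $1-\varepsilon$.
\end{enumerate}
To see that (ii) holds for large $\ell$, consider the conditions of Definition~\ref{def:good}. At depths less than $k$ they are finitely many strict inequalities, which $\sigma_N$ satisfies. At depths $k,\dots,\ell-1$ they are void. From depth $\ell$ on they hold for every variant.

We show by induction on $i$ that we can reach the following situation: $G$ is active and carries a variant $\sigma$ of $\sigma_i$, and $C$ carries a good profile with payoff above $u(\sigma)$. We are in this situation for $i=0$.

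Given the situation for $i<N$, let $\sigma'$ arise from $\sigma$ by the single change that turns $\sigma_i$ into $\sigma_{i+1}$. It is a variant of $\sigma_{i+1}$, and by (i) the change is still a move. If it is a move of $b$, we perform it. This lowers the payoff of $G$ and yields the situation for $i+1$.

Suppose that it is a move of $a$. Let $h$ be the vertex of depth $\ell$ on the play of $\sigma'$. Since $u(\sigma')$ lies in the open interval $I_h$, steering in the subgame at $h$ leads from $\sigma'$ to a variant $\sigma''$ of $\sigma_{i+1}$ with $u(\sigma'')<u(\sigma')$. We proceed as follows.
\begin{enumerate}
\item Player $a$ switches to $C$, which is an improvement by the induction hypothesis.
\item The copy $C$ is steered to a good profile with payoff in $(u(\sigma''),u(\sigma'))$.
\item In one step, $a$ switches back to $G$ and turns $\sigma$ into $\sigma'$. Both changed vertices lie on the new play, and the payoff rises to $u(\sigma')$.
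\item The copy $G$ is steered from $\sigma'$ to $\sigma''$.
\end{enumerate}
This yields the situation for $i+1$.

For $i=N$, by (ii), the profile of $G$ is good and the payoff of $C$ exceeds $1-\varepsilon$. It remains to steer $G$ into $(0,\varepsilon)$.
\end{proof}

\section{Counterexamples at the threshold}
\label{sec:counter}

Let $P'$ be obtained from $P$ by exchanging the players and replacing $u$ by $1-u$. We call a profile of $P'$ good or $\varepsilon$-charged if the corresponding profile of $P$ is. For a zero-sum game $H$ between $a$ and $b$ with payoffs in $(0,1)$, let $\Gamma(H)$ be the game below. We call the four displayed decision vertices $v_1,\dots,v_4$, from the top. At each of them the owner either \emph{exits} to the left or \emph{continues} along the double line.

\begin{center}
\begin{tikzpicture}[level distance=8mm,sibling distance=20mm]
\node{$a$}
  child{node{$1$}}
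  child{node{$b$}
    child{node{$0$}}
    child{node{$a$}
      child{node{$P$}}
      child{node{$b$}
        child{node{$P'$}}
        child{node{$H$} edge from parent[double]}
        edge from parent[double]}
      edge from parent[double]}
    edge from parent[double]};
\end{tikzpicture}
\end{center}

\begin{theorem}\label{thm:universal}
Let $H$ be a two-player zero-sum game with payoffs in $(0,1)$, and let $t_0,t_1,\dots$ be any sequence of lazy conversions in $H$. There is an infinite lazy improvement sequence $(s_n)$ in $\Gamma(H)$ with the following properties.
\begin{enumerate}
\item Its restriction to $H$ runs through $t_0,t_1,\dots$ in order, with repetitions.
\item The gains of each player have limit superior $1$, and the sequence is fair to each player.
\item For all $n$ we have $r_a(s_n)+r_b(s_n)=1$. In particular, $r\ge\frac12$ at every accumulation point.
\end{enumerate}
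\end{theorem}

\begin{proof}
By inserting conversions that change nothing, we may assume that the players alternate in $(t_j)$. By compactness, the payoffs of $H$ lie in $(\delta,1-\delta)$ for some $\delta\in(0,\frac12)$. Choose $\varepsilon_j\in(0,\delta)$ with $\varepsilon_j\to0$.

We proceed in stages. At the start of stage $j$, all four vertices $v_i$ continue, $H$ carries $t_j$, and both pumps are $\delta$-charged. Such an initial profile exists by Lemma~\ref{lem:pump}. Suppose that the conversion from $t_j$ to $t_{j+1}$ is by $a$. Then stage $j$ is as follows.
\begin{itemize}
\item In one step, $a$ exits at $v_3$ and switches at the root of $P$. The payoff rises from below $1-\delta$ to above $1-\delta$.
\item The pump $P$ is $\varepsilon_j$-charged by Lemma~\ref{lem:pump}. Player $a$ switches at its root and gains more than $1-2\varepsilon_j$. Then $P$ is $\varepsilon_j$-charged again.
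\item In one step, $a$ continues at $v_3$ and converts $t_j$ into $t_{j+1}$. The payoff rises from below $\varepsilon_j$ to above $\delta$.
\end{itemize}
Every step changes only vertices of the acting player on the new play, and the stage ends in the situation required for stage $j+1$. A conversion by $b$ is treated symmetrically, with $v_4$ and $P'$.

The first property holds by construction. For every $\varepsilon<1$, each player gains more than $\varepsilon$ infinitely often, and no gain or regret exceeds $1$. This gives the second. Finally, $v_1$ and $v_2$ always continue. So $a$ can always obtain $1$ and $b$ can always obtain $0$, whence $r_a(s_n)=1-u(s_n)$ and $r_b(s_n)=u(s_n)$.
\end{proof}

The vertices $v_1$ and $v_2$ serve only to exclude \emph{all} equilibrium accumulation points. Without them the sequence is still fair and its gains still do not vanish, so some accumulation point is not an equilibrium.

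\begin{corollary}
The sequence in Theorem~\ref{thm:universal} can be chosen, for suitable $(t_j)$, so that every profile of $H$ is the restriction of an accumulation point.
\end{corollary}

\begin{proof}
From any profile, finitely many lazy conversions can install prescribed choices at all depths less than $k$. This follows by induction on $k$: the owner of the root selects each child in turn, the selected subgame is adjusted, and then the prescribed choice is made at the root. Doing this for all $k$ and all prescriptions gives a sequence $(t_j)$ that accumulates at every profile of $H$. The claim follows by compactness.
\end{proof}

It remains to put $\Gamma(H)$ on the binary tree. If $M_n+1$ is a power of $2$, the owner can write the digit $x_n$ bit by bit, starting with the most significant bit. A profile of this \emph{binary form} determines a profile of the original game, with the same payoff and regrets. A lazy conversion lifts to the binary form by overwriting the bits along the new play. This changes nothing in a block whose digit stays the same, so the lifted step is a lazy conversion by the same player. Theorem~\ref{thm:universal} therefore holds for the binary form too.

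Lemma~\ref{lem:binary} below shows that, with growing blocks, the redundancy of the digits costs only a constant factor.

\begin{lemma}\label{lem:binary}
There is a digit game whose binary form has modulus $4\cdot2^{-k}$. With this digit game, if $H$ is a game on the binary tree with modulus $L2^{-k}$, then the binary form of $\Gamma(H)$ has modulus $\max(128,16L)\,2^{-k}$.
\end{lemma}

\begin{proof}
Let $M_n:=2^{n+2}-1$ and $c_n:=c/(M_0\cdots M_n)$, where $c$ is chosen so that $\sum c_nM_n=1$. Then $c=c_0M_0\le1$ and $c_{n+1}M_{n+1}=c_n$. Hence $R_{n+1}=\sum_{i\ge n}c_i\le2c_n$. The digits $x_0,\dots,x_n$ occupy $k_n:=\sum_{i\le n}(i+2)$ bits, and
\[M_0\cdots M_n=2^{k_n}\prod_{i\le n}(1-2^{-i-2})\ge2^{k_n}\Big(1-\sum_{i\ge0}2^{-i-2}\Big)=2^{k_n-1}.\]
A vertex at which $j\ge1$ bits of the current digit $x_n$ remain to be written has depth $k_n-j$. Its oscillation is
\[(2^j-1)c_n+R_{n+1}\le2^{j+1}c_n\le4\cdot2^{-(k_n-j)}.\]
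In $\Gamma(H)$, the copies of $D$ start at depth at most $5$, and $H$ starts at depth $4$. Every other vertex either has oscillation $0$, or has depth at most $4$ and oscillation at most $1$.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
For a modulus $\omega$ the following are equivalent.
\begin{enumerate}
\item $\liminf_{k\to\infty}2^k\omega_k=0$.
\item In every game on the binary tree with modulus $\omega$, every accumulation point of every fair lazy improvement sequence is a Nash equilibrium.
\item In every two-player zero-sum game on the binary tree with modulus $\omega$, every infinite lazy improvement sequence that is fair to each player has a Nash equilibrium among its accumulation points.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement implies the second by Corollary~\ref{cor:better}, and the second implies the third by compactness. Suppose that the first fails. As $\omega$ is non-increasing, all $\omega_k$ are positive, and so $\kappa:=\inf_k2^k\omega_k>0$. Let $H$ have constant payoff $\frac12$, take $\Gamma(H)$ as in Lemma~\ref{lem:binary}, and multiply its payoffs by $\kappa/128$. The resulting game has modulus $\omega$, and Theorem~\ref{thm:universal} refutes the third statement.
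\end{proof}

Finally, consider a finite directed graph in which every vertex has an owner and two outgoing edges, and every edge $e$ carries rewards $w_a(e)$. Unfolding it from an initial vertex gives a \emph{discounted game} on the binary tree, with payoffs $\sum_k\lambda^kw_a(e_k)$ and history-dependent strategies. It has a modulus $L\lambda^k$. So Theorem~\ref{thm:best} applies for every $\lambda\in(0,1)$, whereas \cite[Proposition 30]{lp16} covers better responses for $\lambda<\frac12$. The latter bound cannot be raised.

\begin{corollary}
For every $\lambda\in(\frac12,1)$ there is a two-player zero-sum discounted game with discount factor $\lambda$, and a lazy improvement sequence in it that is fair to each player and satisfies $r(s_n)\ge\frac12$ for all $n$.
\end{corollary}

\begin{proof}
Since $2\lambda>1$, some $j$ satisfies $(2^j-1)\lambda^j\ge1$. Then $M_n:=2^j-1$ and $c_n:=c\lambda^{jn}$ define a digit game, for a normalizing constant $c$. Its binary form is the unfolding of a cycle of $2j$ vertices with doubled edges. At position $i\in\{0,\dots,j-1\}$ of a block, the two edges have rewards $0$ and $c\,2^{j-1-i}\lambda^{-i}$.

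For constant $H$, the game $\Gamma(H)$ is then also the unfolding of a finite graph. Indeed, the rewards in each copy of $D$ are rescaled according to the depth of the copy, and negated in $P'$. Additive constants are placed on the entering edges, and constant subgames become loops with reward $0$. Now apply Theorem~\ref{thm:universal}.
\end{proof}

The game of Lemma~\ref{lem:binary} uses growing blocks and does not come from a finite graph in this way. We do not know whether a finite graph can give a counterexample at exactly $\lambda=\frac12$.

\begin{thebibliography}{9}

\bibitem{avizienis}
A.~Avi\v{z}ienis (1961): \emph{Signed-digit number representations for fast parallel arithmetic}. IRE Transactions on Electronic Computers EC-10, pp.~389--400.

\bibitem{bghl}
T.~Brihaye, G.~Geeraerts, M.~Hallet \& S.~Le Roux (2017): \emph{Dynamics and Coalitions in Sequential Games}. arXiv:1709.02100.

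\bibitem{doob}
J.~L.~Doob (1953): \emph{Stochastic Processes}. Wiley.

\bibitem{dh}
P.~Dubey \& O.~Haimanko (2004): \emph{Learning with perfect information}. Games and Economic Behavior 46(2), pp.~304--324.

\bibitem{kukushkin}
N.~S.~Kukushkin (2002): \emph{Perfect information and potential games}. Games and Economic Behavior 38, pp.~306--317.

\bibitem{lp14}
S.~Le Roux \& A.~Pauly (2014): \emph{Infinite Sequential Games with Real-valued Payoffs}. In: CSL-LICS '14, ACM.

\bibitem{lp16}
S.~Le Roux \& A.~Pauly (2016): \emph{A Semi-Potential for Finite and Infinite Sequential Games (Extended Abstract)}. In: GandALF 2016. arXiv:1609.04099.

\bibitem{lp20}
S.~Le Roux \& A.~Pauly (2020): \emph{A Semi-Potential for Finite and Infinite Games in Extensive Form}. Dynamic Games and Applications 10(1), pp.~120--144. arXiv:1309.2798.

\bibitem{milchtaich}
I.~Milchtaich (2026): \emph{Potentials and Weak Potentials in Acyclic and Weakly Acyclic Games}. arXiv:2608.25966.

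\end{thebibliography}

\end{document}
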